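\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{\LARGE Learning a Hidden Hypergraph Within One Query of the Counting Bound}

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
Learning a hypergraph from edge-detecting queries extends group testing from defective items to defective sets. Let $\F=\F(t,s,\ell)$ be the family of hypergraphs on $t$ vertices with at most $s$ edges, each of size at most $\ell$. D'yachkov, Vorobyev, Polyanskii and Shchukin showed that $s\ell\log_2t\,(1+o(1))$ adaptive queries suffice for fixed $s$ and $\ell$. We give a deterministic algorithm that makes at most $\lceil\log_2|\F|+o(1)\rceil$ queries in the worst case. This determines the optimal number of queries exactly for almost all $t$, and to within one for all large $t$. The number of edges may grow with $t$. For graphs the bound $\lceil\log_2|\F|\rceil+1$ holds once $t$ exceeds a fixed power of $2s$. For every $\ell\ge3$ it holds once $\log_2t\ge C_\ell s^{\ell/2-1}$, and this threshold is optimal up to the constant $C_\ell$.}
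\end{center}

\section{Introduction}

We start with notation. Put $[N]=\{1,\dots,N\}$ and $\log=\log_2$. A \textit{hypergraph} $H=H(V,E)$ has a finite vertex set $V$ and a family $E$ of nonempty subsets of $V$, its edges. The largest size of an edge is $\dim(H)$. The \textit{degree} $\deg v$ is the number of edges containing $v$, and a vertex of degree $0$ is \textit{isolated}. A set of vertices is \textit{independent} if no edge is a subset of it.

\subsection{Statement of the problem}

A hypergraph $H_{un}=H([t],E)$ is hidden. An \textit{edge-detecting query} is a set $S\subseteq[t]$. The answer is \textit{negative} if $S$ is independent, and \textit{positive} otherwise. An edge that contains another edge affects no answer, so we assume, as usual, that there are no such edges. Let $\F=\F(t,s,\ell)$ be the family of these hypergraphs with $|E|\le s$ and $\dim(H)\le\ell$. Throughout, $n=s\ell$ and $t\ge n$. Counting matchings for the lower bound and lists of edges for the upper bound gives
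\begin{equation}\label{size}
\frac{(t-n)^n}{(\ell!)^s\,s!}\le|\F|\le(2t)^n .
\end{equation}

An \textit{adaptive} algorithm sees each answer before it chooses the next query. Let $N^a=N^a(t,s,\ell)$ be the least worst-case number of queries of a deterministic adaptive algorithm that identifies every $H_{un}\in\F$. Only queries are counted, not running time. The number $N^a$ is non-decreasing in $t$. We ask how far it lies above the \textit{counting bound} $\lceil\log|\F|\rceil$.

Sect.~\ref{prev} reviews earlier work and defines the covering number on which the answer depends. Sect.~\ref{main} states and proves the results.

\section{Previous Results}\label{prev}

The case $\ell=1$ is group testing \cite{DH}. Generalized binary splitting exceeds the counting bound by $O(s)$ tests, and Allemann \cite{Al} reduced the constant. For two defectives more is known. Chang and Hwang \cite{CH} attained the counting bound when the defectives lie in two given disjoint sets. Without this side information the bound is not always attainable \cite{CHL}, but Deppe and Lebedev \cite{DL} attained it for almost all~$t$.

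For $\ell=2$, Angluin and Chen \cite{AC08} learn a graph with $O(s\log t)$ queries.

For general $\ell$, Angluin and Chen \cite{AC06,AC08} showed that $\Omega((2s/\ell)^{\ell/2})$ queries are needed when $s$ is large compared with $\ell$. So the counting bound cannot be attained for all parameters. Abasi, Bshouty and Mazzawi \cite{ABM} gave deterministic algorithms with $O(s\ell\log t+(3e)^\ell(s\ell)^{\ell/2+1.5})$ queries for $\ell\le s$, and $O(s\ell\log t+\ell^{s-1})$ queries for $\ell>s$. D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} obtained the optimal leading constant:
\[
N^a\le s\ell\bigl(\log t+F_1(s,\ell)+F_2(s,\ell)+1\bigr),
\]
where $F_1$ and $F_2$ are the costs of two exhaustive searches. This is the theorem we improve. Its excess over $\log|\F|$ comes from the exhaustive searches, from rounding in $s\ell$ binary searches, and from the term $\log((\ell!)^ss!)$. We remove all three. We know of no earlier bound of this precision with $s,\ell\ge2$.

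\subsection{Cover-Free Codes and Fractional Covers}

A \textit{cover-free $(s,\ell)$-code} is a family of vertex sets such that, for any $\ell$ vertices and any $s$ others, some member contains the former and avoids the latter. In \cite{ABM} these codes are used to find a positive query that contains no known edge. We use a fractional version, fitted to the edges that are actually known. For graphs it is essentially the fractional clique cover number of the complement, studied in \cite{BH}.

\head{Definition 1.}
Let $\tau(H)$ be the least number $\tau$ for which some random independent set $S$ of $H$ satisfies $\Pr(I\subseteq S)\ge1/\tau$ for every independent $I$ with $|I|\le\ell$. Let $D=D(s,\ell)$ be the maximum of $\tau(H)$ over hypergraphs with at most $s-1$ edges and $\dim(H)\le\ell$.

\medskip
Isolated vertices and non-minimal edges do not change $\tau(H)$. For $\ell=1$ we have $D=1$.

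\section{New Result}\label{main}

The lower bound is standard. Its clique example comes from \cite{AC06,AC08}.

\head{Theorem 1.}
\textit{$N^a\ge\max\{\lceil\log|\F|\rceil,\,D\}$. If $\ell\ge2$, then $D\ge(s/\ell)^{\ell/2}$.}

\head{Proof of Theorem 1.}
Different hypergraphs must produce different answer sequences, which gives the first term. Next, run an algorithm on an $H\in\F$ with at most $s-1$ edges and $\tau(H)=D$. Let $I$ be independent with $1\le|I|\le\ell$. Such sets exist because $t\ge n$. Adding the edge $I$ and deleting its proper supersets gives another member of $\F$, which answers differently only on independent supersets of $I$. Hence some negative query contains $I$. Taking $S$ to be a uniformly random negative query shows that there are at least $D$ of them.

Finally, put $q=\lceil\sqrt{s/\ell}\,\rceil$. The union of $\ell$ disjoint copies of $K_q$ has at most $\ell(q-1)^2<s$ edges and $q^\ell$ maximal independent sets of size $\ell$. So $D\ge q^\ell$.\quad$\square$

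\medskip
Our main result is the following.

\head{Theorem 2.}
\textit{There is an absolute constant $C$ such that, for all $s,\ell\ge1$ and $0<\varepsilon\le1$, the condition
\[
\log t\ge C\bigl(\ell^3(1+D/s)\log(2s)+\ell\log(1/\varepsilon)\bigr)
\]
implies}
\begin{equation}\label{goal}
N^a(t,s,\ell)\le\bigl\lceil\log|\F(t,s,\ell)|+\varepsilon\bigr\rceil .
\end{equation}

For fixed $\ell\ge3$ we locate the threshold on $\log t$ up to a constant factor.

\head{Theorem 3.}
\textit{For every $\ell\ge3$ there are $c_\ell,C_\ell>0$ such that the following holds for all $s$ and $0<\varepsilon\le1$. If $\log t\ge C_\ell(s^{\ell/2-1}+\log(1/\varepsilon))$, then \eqref{goal} holds. If $\log t\le c_\ell s^{\ell/2-1}$, then $N^a\ge2\log|\F|$.}

\head{Corollary.}
\textit{There are absolute constants $c,C'>0$ with these properties.}
\begin{enumerate}
\item[(i)] \textit{For fixed $s$ and $\ell$, we have $N^a=\lceil\log|\F|\rceil$ for all but $O(x^{1-c/\ell})$ values $t\le x$.}
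\item[(ii)] \textit{For all $t,s,\ell$,}
\[
N^a\le\max\bigl\{\lceil\log|\F|\rceil+1,\ C'\ell^4(s+D)\log(2s)\bigr\}.
\]
\item[(iii)] \textit{If $\ell=2$ and $t\ge(2s)^{C'}$, then $N^a\le\lceil\log|\F|\rceil+1$.}
\end{enumerate}

The proofs use five lemmas. The first is quoted from the literature.

\head{Lemma 1} (Chang and Hwang \cite{CH}).
\textit{An unknown pair in a product $Y\times Y'$ of finite sets can be found with $\lceil\log(|Y||Y'|)\rceil$ adaptive questions of the form ``does the pair lie in $A\times A'$?'', where $A\subseteq Y$ and $A'\subseteq Y'$.}

\medskip
In \cite{CH} the sets $Y$ and $Y'$ are disjoint and contain one defective each. The question above is the group test on $(Y\setminus A)\cup(Y'\setminus A')$.

The second lemma is the alphabetic coding argument of Gilbert and Moore \cite{GM}. A \textit{dyadic interval} has the form $[i2^j,(i+1)2^j)$ with integers $i,j\ge0$.

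\head{Lemma 2.}
\textit{Suppose that one of the outcomes $1,\dots,p$ holds, and that for each $i$ one query decides whether the outcome is at most $i$. Let $\Delta_1,\dots,\Delta_p$ be disjoint dyadic intervals lying in $[0,w)$ in this order. If the search can be finished with $\log|\Delta_i|$ queries once outcome $i$ is known, then it can be finished with $\lceil\log w\rceil$ queries in total.}

\head{Proof.}
Let $N=\lceil\log w\rceil$. After $q$ steps we hold a dyadic interval of length $2^{N-q}$ that contains the interval of the true outcome. If it contains only one $\Delta_i$, the outcome is known and $N-q$ further queries suffice. Otherwise every $\Delta_i$ inside it lies in one of its halves, and at most one query selects the right half.\quad$\square$

\head{Lemma 3.}
\textit{Let $h\ge1$, $u\ge h$ and $y\ge2hu$ be integers, let $\kappa\ge1$, and put $\rho=(1+1/h)^2$. There are an integer $L\in[u,2u)$ and a power of two $\theta\ge\kappa L$ such that $z=\lceil y/L\rceil$ satisfies $z\ge h$ and $z\theta\le\rho\kappa y$.}

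\head{Proof.}
Take $\theta\in[\kappa u,2\kappa u)$ and $L=\lfloor\theta/\kappa\rfloor$. Then $h\le L\le y/h$. Hence $z\ge h$, $\theta\le(1+1/h)\kappa L$ and $zL\le(1+1/h)y$.\quad$\square$

\head{Lemma 4.}
\textit{Consider hypergraphs of dimension at most $\ell$.}
\begin{enumerate}
\item[(a)] \textit{$\tau(H_1\cup H_2)\le\tau(H_1)\tau(H_2)$.}
\item[(b)] \textit{If the edges of $H$ are disjoint $\ell$-sets, then $\tau(H)\le2\ell$.}
\item[(c)] \textit{If $m\ge1$ and $H$ has at most $\min(m,s-1)$ edges, then $\tau(H)\le12\ell m(1+D/s)$.}
\end{enumerate}

\head{Proof.}
For (a), intersect two independently drawn random sets. For $\ell=1$ we always have $\tau=1$, so let $\ell\ge2$.

(b) Delete a uniformly random vertex from each edge. An independent set $I$ with $|I|\le\ell$ meets the edges in $a_i\le\ell-1$ vertices. By convexity, $1-a_i/\ell\ge\ell^{-a_i/(\ell-1)}$. So $I$ survives with probability at least $\ell^{-\ell/(\ell-1)}\ge1/(2\ell)$.

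(c) We may assume that $H$ has exactly $\ell$ isolated vertices. Then only sets $I$ of size exactly $\ell$ matter in Definition~1. By linear programming duality there are weights $f(I)\ge0$ on the independent $\ell$-sets, with sum $\tau(H)$, such that $\sum_{I\subseteq S}f(I)\le1$ for every independent $S$.

Given positive integers $x=(x_v)$, replace each vertex $v$ by a complete graph on $x_v$ copies of $v$. Replace each edge by all the sets that consist of one copy of each of its vertices. Call the result $H_x$, and put
\[
P(x)=\sum_If(I)\prod_{v\in I}x_v,\qquad W(x)=\sum_{e\in E}\prod_{v\in e}x_v+\sum_vx_v^2 .
\]
Then $H_x$ has at most $W(x)$ edges. Each of its independent sets projects injectively to an independent set of $H$. Giving each copy of $I$ the weight $f(I)$ therefore shows that $\tau(H_x)\ge P(x)$.

We can always change $x$ so that $W$ increases, by a factor of at most $4$, while $P/W$ does not decrease. For $\ell=2$, double all coordinates. For $\ell\ge3$, let $\delta_vP$ and $\delta_vW$ be the increments caused by doubling $x_v$ alone. Then $\sum_v\delta_vP=\ell P$ and $\sum_v\delta_vW\le\ell W$, so some $v$ has $\delta_vP/P\ge\delta_vW/W$.

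Start from $x=(1,\dots,1)$, where $P=\tau(H)$ and $W\le m+\ell(m+1)\le3\ell m$. If $W\ge s$ already, then $\tau(H)\le D\le3\ell mD/s$. Otherwise repeat the change, and take the last $x$ with $W(x)\le s-1$. Then $W(x)\ge s/4$, and so $D\ge P(x)\ge s\,\tau(H)/(12\ell m)$.\quad$\square$

\medskip
The last lemma refines the division into frequent and infrequent vertices used in \cite{ABM}.

\head{Lemma 5.}
\textit{Let $H$ have at most $m$ edges, $m\ge1$, and $\dim(H)\le\ell$. Let $a$ be the least positive integer with $4^a\ge m$. Define the level of a vertex by $\lambda(v)=\min\{a,\lceil\log(1+\deg v)\rceil\}$, and put $\lambda(I)=\sum_{v\in I}\lambda(v)$. For $j\ge1$, at most $2\ell m2^{-j}$ vertices have level $j$. There is a random independent set that contains each independent $I$ with $|I|\le\ell$ with probability at least $64^{-\ell}2^{-\lambda(I)}$. In particular, $D\le(128\sqrt s\,)^\ell$.}

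\head{Proof.}
A vertex of level $j\ge1$ has degree at least $2^{j-1}$, which gives the first claim. Keep each vertex $v$ independently with probability $2^{-\lambda(v)}$. Then delete a vertex of least level from every edge that was kept entirely. The set $I$ survives if three events occur:
\begin{itemize}
\item all of $I$ is kept;
\item for each $v\in I$ with $\lambda(v)<a$, and each edge $e$ in which $v$ has least level, one prescribed vertex of $e\setminus I$ is not kept;
\item no vertex of level $a$ outside $I$ is kept.
\end{itemize}
In the second event, $v$ prescribes fewer than $2^{\lambda(v)}$ vertices, all of level at least $\lambda(v)$. The third event concerns at most $2\ell2^a$ vertices. Since $(1-2^{-j})^{2^j}\ge1/4$ for $j\ge1$, all three occur with probability at least $2^{-\lambda(I)}4^{-\ell}4^{-2\ell}$. The bound on $D$ follows from $2^a\le2\sqrt m$.\quad$\square$

\head{Proof of Theorem 2.}
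The algorithm, summarized in Alg.~\ref{alg}, has three phases. Phase~1 locates disjoint edges, but leaves each of their vertices inside a small window. The freedom to choose the window sizes makes the loss from rounding negligible. Phase~2 resolves the windows by Lemma~1. It can make mistakes, but only if $H_{un}$ is far from typical, and Phase~3 repairs them. Atypical hypergraphs are so rare that the queries needed for the repair can be reserved in advance.

Put
\[
h=\lceil12n/\varepsilon\rceil,\qquad \rho=(1+1/h)^2,\qquad b=4h^3,\qquad T=b\lceil t/b\rceil .
\]
We search the larger family $\F(T,s,\ell)$. Divide $[T]$ into \textit{blocks} of $b$ consecutive vertices, and identify a set of blocks with its union. (Blocks are also treated as single vertices in \cite{AB}.)

\step{Phase 1: clusters.}
We build disjoint sets of at most $\ell$ blocks, called \textit{clusters}. To begin a cluster, set $U=\varnothing$ and let $R$ consist of the blocks that lie in no earlier cluster. A \textit{move} has one of three outcomes.
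\begin{itemize}
\item If $U=\varnothing$ and $R$ is negative, Phase~1 ends.
\item If $U$ is positive, it becomes a \textit{short} cluster.
\item Otherwise, let the \textit{pivot} be the least $v$ for which $U\cup(R\cap[v])$ is positive, and let $B$ be its block. Add $B$ to $U$, and keep in $R$ only the blocks preceding $B$. If $U$ now has $\ell$ blocks, it becomes a \textit{full} cluster.
\end{itemize}
The first two outcomes are called \textit{stops}. Phase~1 also ends when $s$ clusters have been built. The algorithm does not learn the pivot itself. It learns $B$ and a \textit{window} in $B$, a set of at least $2h^2$ vertices that contains the pivot. The queries that carry out a move will be specified after Phase~3.

Once $U\ne\varnothing$, the set $U\cup R$ is positive and every edge inside it meets every block of $U$. This follows by induction from the minimality of the pivots. Hence each cluster contains an edge, and in a full cluster such an edge has one vertex in each block. Fix one edge in each cluster and call it \textit{principal}. Call all other edges \textit{extra}. Let $X$ be the union of the clusters, and put
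\[
k=s-\#\{\text{clusters}\},\qquad d=s-\#\{\text{full clusters}\}\ge k .
\]
Call a cluster \textit{spoiled} if it contains the largest vertex of an extra edge. We need three facts.
\begin{enumerate}
\item[(A)] \textit{There are at most $k$ extra edges and at most $k$ spoiled clusters, and every edge meets $X$.} The counts follow from $|E|\le s$. If there is an extra edge, then $k\ge1$, so Phase~1 ended because $[T]\setminus X$ is negative.
\item[(B)] \textit{In an unspoiled full cluster the pivots are the vertices of the principal edge.} For a pivot $v$, take an edge inside $U\cup(R\cap[v])$. It contains $v$ and meets every block of $U$, so its largest vertex lies in the first chosen block of the cluster. It is therefore not extra, and must be the principal edge of this cluster.
\item[(C)] \textit{The set of clusters determines the whole sequence of chosen blocks and stops.} Within a cluster the blocks are chosen in decreasing order. The first blocks of successive clusters increase, because the blocks of $R$ that precede a first block form a negative set.
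\end{enumerate}

\step{Phase 2: guessing the principal edges.}
List the blocks of the full clusters as $B_1,\dots,B_p$, cluster by cluster, and let $Y_1,\dots,Y_p$ be their windows. If $p=0$, skip this phase. Let $x_i$ be the vertex of the principal edge in $B_i$. For $A\subseteq B_i$ and $A'\subseteq B_{i+1}$, we ask whether $(x_i,x_{i+1})\in A\times A'$ as follows.
\begin{itemize}
\item If both blocks lie in one cluster, query $A\cup A'$ together with the other blocks of that cluster. Read a positive answer as ``yes''.
\item If they lie in different clusters, query the union of the two clusters with $A\cup A'$ removed. Read a negative answer as ``yes''.
\end{itemize}
If the clusters involved are unspoiled, their union contains only principal edges, and the reading is correct.

In step $i<p$ we divide $Y_{i+1}$ into classes. We run the strategy of Lemma~1 to find $x_i$ in the current window $Y_i$, together with the class of $x_{i+1}$, and replace $Y_{i+1}$ by that class. In step $p$ we find $x_p$ by bisection, querying subsets of $Y_p$ together with the other blocks of its cluster.

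Two conventions keep errors local. First, in every question the vertices of a block outside its current window are treated as copies of one fixed vertex of the window. Thus, in a step that involves only unspoiled clusters, the readings are consistent with one pair even if an earlier step failed. Second, if the readings fit no pair, the step ends within its allowance of queries and returns an arbitrary pair.

We claim that the classes can be chosen so that, whatever the answers, the phase uses at most
\begin{equation}\label{ph2}
\Bigl\lceil\log\Bigl(\rho^{p-1}\prod_{i=1}^p|Y_i|\Bigr)\Bigr\rceil
\end{equation}
queries. We use induction on $p$, assuming $|Y_i|\ge2h^2$ only for $i\ge2$. The case $p=1$ is bisection. For $p\ge2$, apply Lemma~3 with $u=h$, $y=|Y_2|$ and $\kappa=\rho^{p-2}\prod_{i\ge3}|Y_i|$, and divide $Y_2$ into $z$ classes of size at most $L$. Step~1 costs $\lceil\log(z|Y_1|)\rceil$ queries. The remaining steps cost at most $\lceil\log(\kappa L)\rceil\le\log\theta$. The total is at most $\lceil\log(z\theta|Y_1|)\rceil$, which is at most \eqref{ph2}.

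The outputs form one $\ell$-set in each full cluster. Let $\C$ be the family of these \textit{guesses}. Suppose that a full cluster and its neighbours in the list are unspoiled, and let $B_i$ be one of its blocks. By (B), $x_i$ lies in the original window. Step $i-1$, if there is one, keeps $x_i$ in the window, and step $i$ returns it. So by (A), at most $3k$ guesses are not edges. Consequently
\begin{equation}\label{miss}
|E\setminus\C|\le d+3k\le4d .
\end{equation}
If $d=0$, then $E=\C$ and the algorithm halts.

\step{Phase 3: repair, when $d\ge1$.}
Let $E'$ be the set of edges found so far in this phase, and put $G=\C\cup E'$. Label the vertices of the members of $G$ by $1,2,\dots$ in order of appearance. We regard $G$ as a hypergraph on $[2n]$ in which the labels not yet used are isolated.

A \textit{probe} is an independent set $A\subseteq[2n]$ of $G$ that contains all unused labels. It is carried out by querying all vertices except those with a label outside $A$. A set $J\subseteq[2n]$ with $|J|\le\ell$ is \textit{live} if it is independent in $G$ and lies in no earlier negative probe. A set that ceases to be live never becomes live again. While $|E'|<s$ and live sets exist, we make a probe that contains as many live sets as possible. This is the greedy covering rule of \cite{Lo}.

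A positive probe gives a positive set $S$ that contains no member of $G$. We extract an edge from $S$ one vertex at a time, as in \cite{AC06,DVPS}. Order $S$ with $S\cap X$ first, and start with $U=\varnothing$ and $R=S$. Find the shortest initial segment of $R$ whose union with $U$ is positive. Move its last vertex to $U$, let $R$ be the rest of the segment, and query $U$. Repeat until $U$ is positive. Every edge inside $U\cup R$ contains $U$, so the final $U$ is an edge, and we add it to $E'$. To find each vertex, use one query to decide whether it lies in $X$, and then bisect. Including the query $U$, a vertex costs at most $\log(8nb)$ queries if it lies in $X$, and at most $\log(8T)$ otherwise.

When the loop ends, $E\subseteq G$. This is clear if $|E'|=s$. Otherwise, suppose that $e\in E\setminus G$, and let $J$ be the set of labels carried by vertices of $e$. The edge $e$ contains no other edge. It contains no guess either, since guesses have $\ell$ vertices. So $J$ is independent in $G$. As $J$ is not live, it lies in some negative probe. That probe omitted only vertices with labels outside $J$, so its query contained $e$, a contradiction.

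Finally, query each guess whose cluster contains a member of $E'$. Such a guess is an edge exactly when the answer is positive, since all edges inside a full cluster have size $\ell$. Any other guess is an edge, because the principal edge of its cluster belongs to $G\setminus E'$. So $E$ is now known.

We count the queries of this phase. By \eqref{miss}, $|E'|\le4d$. Lemma~4 then gives $\tau(G)\le96\ell^2d(1+D/s)$ whenever a probe is made. By averaging, the probe contains at least a fraction $1/\tau(G)$ of the live sets. Initially there are at most $(2es)^\ell$ live sets. So there are at most $\mu d$ negative probes, where
\begin{equation}\label{mu}
\mu=1+96\ell^3(1+D/s)\ln(2es).
\end{equation}
Each member of $E'$ accounts for one positive probe and at most one final query. By (A), the edges have at most $k(\ell-1)$ vertices outside $X$, counted with multiplicity. Hence Phase~3 uses at most $\log K$ queries, where
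\begin{equation}\label{ph3}
K=T^{k(\ell-1)}2^{Zd},\qquad Z=4\ell\log(8nb)+8+\mu .
\end{equation}
This also holds for $d=0$, when $K=1$.

\step{The queries of Phase 1.}
Consider the tree of all sequences of chosen blocks and stops that occur for members of $\F(T,s,\ell)$. It does not depend on the windows. At a leaf, $k$ and $d$ are determined, and we put $\Phi=K$. At an inner node $\nu$ we put
\[
\Phi(\nu)=b\sum_{\nu'\text{ chooses a block}}\Phi(\nu')+4\sum_{\nu'\text{ is a stop}}\Phi(\nu'),
\]
where $\nu'$ runs over the children of $\nu$. All values of $\Phi$ are at least $1$.

Suppose that we are at $\nu$, that $j\le n$ blocks have been chosen, and that the product of the sizes of their windows is $\Pi$. We claim that the whole search can be finished with $\lceil\log w\rceil$ queries, where
\[
w=\rho^{3n-2j}\,\Pi\,\Phi(\nu).
\]
At a leaf this follows from \eqref{ph2} and \eqref{ph3}, because $p\le n\le 3n-2j$ and Phase~3 uses at most $\lfloor\log K\rfloor$ queries.

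Let $\nu$ be an inner node, and assume the claim for its children. Order the children by their blocks. Put the stop, if there is one, first when $U\ne\varnothing$ and last when $U=\varnothing$. Divide $[0,w)$ into consecutive parts, one for each child, in proportion to the terms of $\Phi(\nu)$.

Let $\nu'$ be a stop, and put $w'=\rho^{3n-2j}\Pi\Phi(\nu')$. Its part has length $4w'$. So it contains a dyadic interval of length $2^{\lceil\log w'\rceil}$, which we assign to this outcome.

Let $\nu'$ choose the block $B$, and put $\kappa=\rho^{3n-2j-2}\Pi\Phi(\nu')$. Its part has length $\rho^2\kappa b$. Apply Lemma~3 with $u=2h^2$ and $y=b$, and cut $B$ into $z$ pieces of at most $L$ consecutive vertices. If the pivot lies in a given piece, we take as the window this piece, enlarged inside $B$ to exactly $L\ge2h^2$ vertices. By induction the search can then be finished with $\lceil\log(\kappa L)\rceil\le\log\theta$ queries. Moreover,
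\[
(z+1)\theta\le(1+1/h)z\theta\le\rho^2\kappa b .
\]
So the part contains $z$ consecutive dyadic intervals of length $\theta$, which we assign to the pieces in order.

The stop and the pieces are now listed in their order along the chain $U\cup(R\cap[v])$, $0\le v\le T$. One query from this chain decides whether the outcome lies in a given initial segment of the list. Lemma~2 proves the claim. At the root it gives
\begin{equation}\label{root}
N^a(t,s,\ell)\le\bigl\lceil\log\bigl(\rho^{3n}\Phi(\mathrm{root})\bigr)\bigr\rceil .
\end{equation}

\step{The value at the root.}
A leaf reached through $j$ blocks and $r$ stops contributes $b^j4^rK$ to $\Phi(\mathrm{root})$. It has $d-k$ short clusters with one stop each, and one more stop only if $k\ge1$. So $r\le d$. Put
\[
\alpha=T^\ell/\ell!,\qquad\beta=2^{Z+3}T^{\ell-1}.
\]
Give a set of $\ell$ blocks the mass $b^\ell$, and a set of $i$ blocks, $1\le i<\ell$, the mass $2^{Z+2}b^i$. The contribution of a leaf is at most $\beta^k$ times the product of the masses of its $s-k$ clusters. The sum of all masses is at most
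\[
\alpha+2^{Z+2}\sum_{1\le i<\ell}T^i/i!\le\alpha+\beta .
\]
By (C), each set of clusters corresponds to at most one leaf. Using $k!\le s^k$, we get
\[
\Phi(\mathrm{root})\le\sum_{k=0}^s\frac{(\alpha+\beta)^{s-k}}{(s-k)!}\,\beta^k\le\frac{(\alpha+\beta+s\beta)^s}{s!}.
\]

Now assume that
\begin{equation}\label{cond}
t\ge2^{Z+4}\,h\,s\,\ell!\,.
\end{equation}
Then $2s\beta\le\alpha/h$. Also $t/h\ge b+2n$, so $T\le(1+1/h)(t-n)$. By \eqref{size},
\[
\rho^{3n}\Phi(\mathrm{root})\le(1+1/h)^{6n+s+n}|\F|\le e^{8n/h}|\F|\le2^\varepsilon|\F| .
\]
With \eqref{root} this proves \eqref{goal}. The logarithm of the right side of \eqref{cond} is
\begin{equation}\label{thr}
\mu+O\bigl(\ell\log(2n/\varepsilon)\bigr).
\end{equation}
By \eqref{mu}, the hypothesis of the theorem implies \eqref{cond} when $C$ is large enough.\quad$\square$

\head{Proof of Theorem 3.}
Implied constants in this proof depend on $\ell$. For the first assertion, by \eqref{thr}, it suffices to choose the probes so that there are $O(ds^{\ell/2-1})$ negative ones. Nothing else in the proof of Theorem~2 depends on that choice.

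Put $m=\min(4d,s)$. Give the labels the levels of Lemma~5 for the current hypergraph $E'$, with this fixed $m$. Among the live sets $J$, consider those with the least value of $\lambda(J)$, and make a probe that contains as many of them as possible. Levels never decrease. So the least value never decreases, and while it equals $j$, no set joins the class of live sets with $\lambda(J)=j$.

Write $j=a\ell-i$, where $i\ge0$. List a set of this class as an $\ell$-tuple, padded with blanks of level $0$. Every entry has level between $a-i$ and $a$. There are at most $3n2^{-r}$ choices for an entry of level $r$. So the class has at most
\[
M_j=(3n(i+1))^\ell\,2^{-j}
\]
members. Intersect the random set of Lemma~4(b) for $\C$ with that of Lemma~5 for $E'$. This shows that each probe contains at least a fraction $1/\tau_j$ of the class, where
\[
\tau_j=2\ell\,64^\ell\,2^j=O(m^{\ell/2}2^{-i}).
\]
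After $\lceil\tau_j\ln(1+M_j/\tau_j)\rceil$ negative probes, at most $\tau_j$ members remain. Each further negative probe removes at least one. Since $4^a\ge m$,
\[
M_j/\tau_j\le\bigl(3\ell(i+1)s/m\bigr)^\ell\,4^i .
\]
The total number of negative probes is therefore
\[
\sum_{i\ge0}O\bigl(m^{\ell/2}2^{-i}(i+\log(2s/m))\bigr)=O\bigl(m^{\ell/2}\log(2s/m)\bigr)=O(ms^{\ell/2-1}).
\]
The last step uses $\ell\ge3$ and $m\le s$. As $m\le4d$, the first assertion follows.

For the second, take $c_\ell=\ell^{-\ell/2-1}/4$. By \eqref{size} and Theorem~1,
\[
2\log|\F|\le4s\ell\log t\le(s/\ell)^{\ell/2}\le N^a.\quad\square
\]

\head{Proof of the Corollary.}
(i) We may assume $C\ge1$. For large $t$, Theorem~2 applies with $\varepsilon=t^{-c/\ell}$ and $c=1/(2C)$. Equality can then fail only if $\log|\F|$ is within $\varepsilon$ of an integer. Only $O(t^{n-1})$ members of $\F$ have fewer than $n$ non-isolated vertices, so
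\[
\log|\F|=n\log t-\log((\ell!)^ss!)+O(1/t).
\]
Hence $[x,2x]$ contains $O(x^{1-c/\ell})$ exceptional values of $t$. Summing over dyadic ranges gives (i).

(ii) Let $t_0$ be the least integer that satisfies the hypothesis of Theorem~2 with $\varepsilon=1$. For $t\ge t_0$ the first term applies. For $t<t_0$, monotonicity and \eqref{size} give $N^a\le n\log(2t_0)+2=O(\ell^4(s+D)\log(2s))$.

(iii) By Lemma~5, $D(s,2)=O(s)$. Apply Theorem~2 with $\varepsilon=1$.\quad$\square$

\head{Remark.}
The exceptional values in (i) cannot be excluded in general, for the reason found in \cite{CHL}. Take $s=2$ and $\ell=1$, so that $|\F|=f(t)=1+t(t+1)/2$. Let $t_N$ be the largest $t$ with $f(t)\le2^N$, and put $\sigma_N=2^N-f(t_N)$. Suppose that $N$ queries suffice for $t_N$. A negative first answer leaves $f(u)$ candidates for some $u\le t_{N-1}$. A positive one leaves all the others, so $f(t_N)-f(t_{N-1})\le2^{N-1}$, that is, $\sigma_N\ge\sigma_{N-1}$. For $q=2^j$ we have
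\[
\sigma_{2j-1}=q/2-1,\quad \sigma_{2j}=\sqrt2q\,(\sqrt2q-t_{2j}-\tfrac12)+O(1),\quad \sigma_{2j+1}=q-1 .
\]
If $\sigma_N$ were eventually non-decreasing, then $2^j\sqrt2$ would be within $0.21$ of an integer for all large $j$. This is impossible, since that distance is nonzero and would double at every step. So the extra query is needed for infinitely many~$t$.

\begin{algorithm}[ht]
\KwData{$t,s,\ell,\varepsilon$ and query access to $H_{un}\in\F(t,s,\ell)$}
\KwResult{the edges of $H_{un}$}
build the clusters and windows, carrying out each move by Lemma~2\;
resolve the windows of the full clusters by Lemma~1, obtaining $\C$\;
\If{there are $s$ full clusters}{\Return $\C$\;}
$E':=\varnothing$\;
\While{$|E'|<s$ and some set is live}{
make a probe\;
if it is positive, extract an edge and add it to $E'$\;
}
query each guess whose cluster contains a member of $E'$, and remove it from $\C$ if the answer is negative\;
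\Return $\C\cup E'$\;
\caption{Learning $H_{un}$ with at most $\lceil\log|\F|+\varepsilon\rceil$ queries}\label{alg}
\end{algorithm}

\begin{thebibliography}{99}
\bibitem{AB} H. Abasi, N. H. Bshouty, On learning graphs with edge-detecting queries, arXiv:1803.10639.
\bibitem{ABM} H. Abasi, N. H. Bshouty, H. Mazzawi, On exact learning monotone DNF from membership queries, \textit{Proc. ALT 2014}, 111--124; arXiv:1405.0792.
\bibitem{Al} A. Allemann, An efficient algorithm for combinatorial group testing, in \textit{Information Theory, Combinatorics, and Search Theory}, LNCS 7777 (2013), 569--596.
\bibitem{AC06} D. Angluin, J. Chen, Learning a hidden hypergraph, \textit{J. Mach. Learn. Res.} 7 (2006), 2215--2236.
\bibitem{AC08} D. Angluin, J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, \textit{J. Comput. System Sci.} 74 (2008), 546--556.
\bibitem{BH} J. Balogh, J. He, R. A. Krueger, T. Nguyen, M. C. Wigal, Clique covers and decompositions of cliques of graphs, arXiv:2412.05522.
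\bibitem{CH} G. J. Chang, F. K. Hwang, A group testing problem on two disjoint sets, \textit{SIAM J. Algebraic Discrete Methods} 2 (1981), 35--38.
\bibitem{CHL} G. J. Chang, F. K. Hwang, S. Lin, Group testing with two defectives, \textit{Discrete Appl. Math.} 4 (1982), 97--102.
\bibitem{DL} C. Deppe, V. S. Lebedev, Group testing problem with two defectives, \textit{Probl. Inf. Transm.} 49 (2013), 375--381.
\bibitem{DH} D.-Z. Du, F. K. Hwang, \textit{Combinatorial Group Testing and Its Applications}, 2nd ed., World Scientific, 2000.
\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, Adaptive learning a hidden hypergraph, \textit{Proc. ACCT 2016}, 139--144; arXiv:1607.00507. See also arXiv:1601.06705.
\bibitem{GM} E. N. Gilbert, E. F. Moore, Variable-length binary encodings, \textit{Bell System Tech. J.} 38 (1959), 933--967.
\bibitem{Lo} L. Lov\'asz, On the ratio of optimal integral and fractional covers, \textit{Discrete Math.} 13 (1975), 383--390.
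\end{thebibliography}

\end{document}
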